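\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}}

\begin{document}
\title{One Redundant Column Can Change the Limit\\ of a Causal Forest}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Monotone transformations of a covariate are known to distort an honest causal forest when their number grows with the sample. I show that one such column can be enough, and that the forest limit can depend arbitrarily on the number of columns. For any set of positive integers, there is a treatment-effect function for which the forest is consistent exactly when that number lies in the set. For another function, the forest recommends treating nearly everyone when the number is odd and nearly no one when it is even. I also characterize the feature-sampling laws that recover every bounded treatment-effect function. For a fixed representation, the worst-case limiting risk takes one of three values, determined by \texttt{mtry} and the two smallest multiplicities.
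\end{abstract}

\newpage

\section{Introduction}\label{sec:intro}

Suppose a researcher fits a causal forest to a very large job-training experiment, using income, age, and a few other covariates. One referee asks her to add log income, and another then asks for squared income. Neither column supplies new information or a new split. Every covariate still enters the split search with a fixed positive probability, and the trees deepen as the sample grows. Can the first column overturn her conclusions, however large the sample, and can the second restore them?

\citet{niu2026} shows that redundant columns can change the limit of a forest. The effect in that paper requires their number to grow at least as fast as tree depth, so that some covariate is seldom offered. The conditional average treatment effect (CATE) there is a sum of two step functions, and it is recovered at every fixed multiplicity. Applied specifications, including the job-training study reexamined in that paper, more often have multiplicity two.

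The main result shows that the answer to both questions is yes, and that any other pattern is possible too. Fix \texttt{mtry} at a value that is at least three and below the number of covariates. Take any bounded pure interaction \(h\) between two covariates other than income and age. For each \(c=1,2,\ldots\), prescribe a weight \(w_c\) between zero and one, which may vary with income and age. There is a single CATE, uniformly close to \(h\), for which the forest with \(c\) income columns is asymptotically close to \(w_ch\), for every \(c\). The forest is exactly consistent whenever \(w_c\equiv1\). It follows that the multiplicities giving consistency can form any set, and that the number of columns can select any treatment rule based on income and age.

Multiplicity acts through the shape of the cells. It determines the long-run ratio of income splits to age splits along a path. A small term in the CATE can be made visible only on cells of particular shapes. There it prompts the first split on one of the interacting covariates, and the rest of the interaction is then learned.

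The second result determines which sampling laws rule this out. A forest recovers every bounded CATE if and only if each covariate is offered \emph{alone} a diverging number of times along a path. For a fixed representation and CATEs bounded by one, the worst-case limiting mean squared error is exactly \(0\), \(2\beta\), or \(1\), where \(\beta\) is the split-balance parameter.

This criterion changes the comparison between tuning rules. Let \(H_n\) be the order of path depth. For the two-step CATE, \citet{niu2026} finds that the \texttt{grf} default for \texttt{mtry} tolerates \(o(H_n^2)\) redundant columns and that a fixed value tolerates \(o(H_n)\). Over all bounded CATEs, the second boundary is unchanged and the first falls to \((\log H_n)^2\).

The paper uses the honest forests of \citet{wager2018} and \citet{athey2019}. The sufficiency half of the recovery criterion is the shrinking-cell argument of \citet{meinshausen2006} and \citet{wager2018}. Its necessity and the exact risks are, to my knowledge, new. Other consistency results for greedy forests restrict the regression function, through additivity \citep{scornet2015,klusowski2024} or an impurity-decrease condition \citep{chi2022}. \citet{louppe2014} discusses how redundancy affects feature sampling.

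Two ingredients of the construction have precedents. \citet{biau2008} use infinitely many stripes to keep a greedy classifier away from a checkerboard, and \citet{blum2024} show by simulation that main effects divert forests from pure interactions. \citet{mei2026} study the Markov chain of split counts for population trees with splits imposed at midpoints. Here the thresholds are chosen from noisy data, and I prove that the trees follow such a chain. Other negative results rely on growing dimension \citep{tan2024} or on the variance of leaves of bounded size \citep{chetverikov2026}. In this paper the distribution is fixed, leaf sizes diverge, and only the number of equivalent columns varies.

Section~\ref{sec:model} describes the forest. Section~\ref{sec:limits} gives the limits at fixed multiplicity and their policy consequences, and Section~\ref{sec:recovery} gives the recovery criterion. All proofs are in Appendix~\ref{app:proofs}.

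\section{Model Setup}\label{sec:model}

The forest is that of \citet{niu2026} with oracle scores. The CATE and the fixed dimension \(d\ge2\) are now general. Let \(X\sim\operatorname{Unif}([0,1]^d)\), and let the treatment \(W\sim\operatorname{Bernoulli}(1/2)\) be independent of \((X,U)\). The data are \(n\) independent draws from
\[
Y=m_0(X)+W\tau(X)+U,\qquad \E(U\mid X)=0,
\]
where the CATE \(\tau\) is a bounded Borel function. Trees are fitted to the score
\[
\Gamma=4(W-1/2)\{Y-\E(Y\mid X)\}=\tau(X)+4(W-1/2)U.
\]
Write \(\psi_j(x)=2\one\{x_j\ge1/2\}-1\), and let \(\|\cdot\|\) be the norm of \(L^2([0,1]^d)\).

A representation supplies \(c_j\ge1\) columns for covariate \(j\), each a strictly monotone transformation of \(X_j\). The total is \(M=\sum_jc_j\). At each node, a count \(Q\in\{1,\ldots,M\}\) is drawn, followed by a uniform subset of \(Q\) columns. The \emph{candidate set} \(S\subseteq\{1,\ldots,d\}\) consists of the covariates with a sampled column, and these covariates are said to be offered. The multiplicities and the law of \(Q\) may depend on \(n\).

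Each tree takes a uniform subsample of size \(s_n\) and divides it at random into a splitting sample and an estimation sample. Each part receives at least a fixed positive fraction. Let \(n_C\) be the number of splitting observations in node \(C\). For a fixed \(\beta\in(0,1/2)\), a split is admissible if it leaves at least \(\max\{k_n,\beta n_C\}\) of them in each child. Among admissible splits on offered covariates, the tree maximizes the gain
\begin{equation}\label{eq:gain}
\widehat p_L\widehat p_R(\overline\Gamma_L-\overline\Gamma_R)^2,
\end{equation}
formed from the children's shares and score means in the splitting sample. A node with no admissible split of positive gain is a leaf. Any rule may be used to break ties and to place the threshold between adjacent splitting observations. A leaf predicts its mean estimation-sample score, or zero if it is empty. The forest \(\widehat T_n\) averages \(B_n\) trees.

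\begin{assumption}\label{ass:main}
\leavevmode
\begin{enumerate}
\item[(i)] \textnormal{Noise.} The disturbance \(U\) is bounded and has a conditional density given \(X\).
\item[(ii)] \textnormal{Rates.} We have \(s_n\to\infty\), \(B_n\to\infty\), \(k_n/s_n\to0\), and \(k_n/(\log s_n)^a\to\infty\) for every \(a>0\).
\item[(iii)] \textnormal{Randomization.} Candidate draws are independent across nodes and trees, and independent of the data and the subsamples.
\end{enumerate}
\end{assumption}

Part (ii) permits \(k_n\asymp s_n^\alpha\) for any \(\alpha\in(0,1)\). By part (i), all gains are positive almost surely, so no separate condition on continued splitting is needed. Define the effective depth and the risk by
\[
H_n=\log(s_n/k_n),\qquad \cR_n(\tau)=\E\|\widehat T_n-\tau\|^2.
\]
The forest is consistent if \(\cR_n(\tau)\to0\).

\section{Forest Limits and Treatment Rules at Fixed Multiplicity}\label{sec:limits}

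In this section, \(Q\) equals a constant \(q\), the value of \texttt{mtry}. Covariate \(X_1\) has \(c\) columns, and each other covariate has one. Denote the forest by \(\widehat T_{c,n}\). In the opening example, \(X_1\) is income and \(X_2\) is age. Call a bounded Borel function \(h\) on \([0,1]^d\) a \emph{pure interaction} if
\[
\int_0^1h(x)\,dx_3=\int_0^1h(x)\,dx_4=0
\]
for all values of the remaining coordinates. An example is \(\psi_3\psi_4\). Functions on \([0,1]^2\) are evaluated at \((x_1,x_2)\).

\begin{theorem}[Prescribed forest limits]\label{thm:limits}
Fix \(d>q\ge3\), a pure interaction \(h\), a constant \(\mu_0\), Borel functions \(w_c:[0,1]^2\to[0,1]\) for \(c=1,2,\ldots\), and \(\varepsilon>0\). There is a CATE \(\tau\) with \(\|\tau-\mu_0-h\|_\infty\le\varepsilon\) such that, under Assumption~\ref{ass:main},
\begin{align}
\limsup_{n\to\infty}\E\|\widehat T_{c,n}-\mu_0-w_ch\|^2&\le\varepsilon
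&&\text{for every }c,\label{eq:prescribed}\\
\lim_{n\to\infty}\E\|\widehat T_{c,n}-\tau\|^2&=0
&&\text{for every \(c\) with }w_c\equiv1.\label{eq:exact}
\end{align}
The same \(\tau\) works for every noise law, balance parameter, and sequence \((s_n,k_n,B_n)\) permitted in Section~\ref{sec:model}.
\end{theorem}

Omission, attenuation, and recovery can therefore alternate in any order as columns are added, and can occur in any subpopulations defined by \((X_1,X_2)\). Every covariate is offered at a positive fraction of the nodes on a path. Moreover, all multiplicities \(c\ge q\) have the same possible candidate sets. They differ only in the probabilities of those sets.

The proof adds three small terms to \(\mu_0+h\). The first consists of main effects at every scale. They make the tree bisect covariates other than \(X_3\) and \(X_4\), in proportions that identify \(c\). The second gives \(X_3\) a winning gain on cells of selected shapes and locations. The third has no effect until \(X_3\) is split, and then forces the cell to shrink in every direction.

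The fitted treatment rule is \(\one\{\widehat T_{c,n}>0\}\). Its regret is the integral of \(|\tau|\) over the set where it differs from the optimal rule \(\one\{\tau>0\}\).

\begin{corollary}[Consistency sets and treatment rules]\label{cor:rules}
Let \(d>q\ge3\) and \(\varepsilon\in(0,1)\), and let Assumption~\ref{ass:main} hold.
\begin{enumerate}
\item[(i)] For every \(\mathcal A\subseteq\{1,2,\ldots\}\), there is a CATE with \(\|\tau\|_\infty\le1\) such that the risk and expected regret tend to zero for \(c\in\mathcal A\). For \(c\notin\mathcal A\), their lower limits are at least \(1-\varepsilon\) and \(1/2-\varepsilon\).
\item[(ii)] For every sequence of Borel rules \(\pi_c:[0,1]^2\to\{0,1\}\), there is a CATE with \(\|\tau\|_\infty\le1\) such that, for every \(c\) and an independent test point \(X\),
\[
\liminf_{n\to\infty}\Prb\bigl[\{2\pi_c(X)-1\}\widehat T_{c,n}(X)\ge\varepsilon/12\bigr]\ge1-\varepsilon.
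\]
\end{enumerate}
\end{corollary}

In part (ii), take \(\pi_c\equiv1\) for odd \(c\) and \(\pi_c\equiv0\) for even \(c\). Each added column then reverses the recommendation for all but a fraction \(2\varepsilon\) of the population. The reversal in \citet{niu2026} affects half the population and uses a diverging number of columns. Alternatively, let \(\pi_c\) run through the indicators of all finite unions of dyadic squares. Under one fixed distribution, every rule based on income and age is then within \(2\varepsilon\) of the forest's recommendation at some multiplicity.

\section{Sampling Laws That Guarantee Recovery}\label{sec:recovery}

Now allow any sequence of representations and candidate-count laws. Define
\[
\cI_n=H_n\min_j\Prb(j\in S),\qquad
\cI_n^{(r)}=H_n\min_{|A|=r}\Prb(S\subseteq A),\quad r=1,2.
\]
The first quantity is the access-depth index of \citet{niu2026}. The other two measure how often a covariate, or a pair, faces no outside competitor. The worst-case limiting risk is
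\[
\cR^*=\sup_{\|\tau\|_\infty\le1}\ \limsup_{n\to\infty}\cR_n(\tau).
\]
The CATE is held fixed as \(n\) grows, so \(\cR^*=0\) means consistency for every CATE in this class.

\begin{theorem}[Worst-case limiting risk]\label{thm:risk}
Under Assumption~\ref{ass:main}, the following hold.
\begin{enumerate}
\item[(i)] \(\cR^*=0\) if and only if \(\cI_n^{(1)}\to\infty\).
\item[(ii)] If \(\min\{\cI_n,\cI_n^{(2)}\}\to\infty\), then \(\cR^*\le2\beta\). Equality holds if also \(\liminf\cI_n^{(1)}=0\).
\item[(iii)] If \(\liminf\min\{\cI_n,\cI_n^{(2)}\}=0\), then \(\cR^*=1\).
\end{enumerate}
\end{theorem}

The value \(2\beta\) comes from effects in the two tails of one covariate, where balanced thresholds cannot be placed. The value one is the worst-case risk of predicting zero everywhere.

As described by \citet{niu2026}, \texttt{grf} draws \(Q\) from a Poisson law with mean \(\xi=\texttt{mtry}\) and moves the draw to the nearest point of \(\{1,\ldots,M\}\). Its default is \(\xi=\min\{\lceil\sqrt M\rceil+20,M\}\).

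\begin{corollary}[Fixed and growing representations]\label{cor:boundary}
Let Assumption~\ref{ass:main} hold.
\begin{enumerate}
\item[(i)] Suppose \(Q\equiv q\) and the representation is fixed, with two smallest multiplicities \(c_{(1)}\le c_{(2)}\). Then
\[
\cR^*=\begin{cases}
0,&q\le c_{(1)},\\
2\beta,&c_{(1)}<q\le c_{(1)}+c_{(2)},\\
1,&q>c_{(1)}+c_{(2)}.
\end{cases}
\]
\item[(ii)] Suppose \(d\ge3\), \(X_1\) has \(c_n\to\infty\) columns, each other covariate has one, and \(Q\) follows the \texttt{grf} law. For fixed \(\xi\), \(\cR^*=0\) if and only if \(c_n=o(H_n)\). For the default \(\xi\), \(\cR^*=0\) if \(\limsup c_n/(\log H_n)^2<1\), and \(\cR^*=1\) if this upper limit exceeds one.
\end{enumerate}
\end{corollary}

By part (i), the limiting risk is at most \(2\beta\) when \(q\le2\). The condition \(q\ge3\) in Theorem~\ref{thm:limits} is therefore necessary. The Poisson law sometimes offers a single column, so it protects every fixed representation. Under the default, the probability of such a draw falls rapidly as columns are added, which gives part (ii).

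The class sampling of \citet{niu2026} reduces each covariate to one column. This gives invariance, but it need not give recovery. With \(\mathcal A=\{2,3,\ldots\}\) in Corollary~\ref{cor:rules}, the reduced representation is the only inconsistent one. Theorem~\ref{thm:risk} identifies what else is required. A class-sampled forest has \(\cR^*=0\) exactly when \(H_n\Prb(Q=1)\to\infty\).

\section{Conclusion}\label{sec:conclusion}

A fixed number of redundant columns can determine what an honest forest learns, and the dependence on that number can follow any pattern. Offering every covariate frequently does not prevent this. Offering every covariate alone, a diverging number of times, is necessary and sufficient for recovery of all bounded CATEs. These are worst-case asymptotic statements. The constructed CATEs are discontinuous, the required samples may be very large, and I make no claim about how often these patterns arise in applications.

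\clearpage
\appendix

\section{Proofs}\label{app:proofs}

Throughout, \(n\) is large, and \(K\) denotes a constant that is independent of \(n\) and may change between uses. Put \(\ell=\log s_n\) and \(e_n=(\ell/k_n)^{1/2}\). By Assumption~\ref{ass:main}(ii), \(e_n\ell^a\to0\) for every \(a\). Fix \(\rho>0\) with \(1/2-\rho>\max\{\beta,1/3\}\).

All nodes are rectangles in the original coordinates. For a rectangle \(C\), write \(|C|\) for its volume, \(\E_C\) for the average over it, and \(\mu(C)=\E_C\tau\). The \emph{section mean} in coordinate \(j\) is the function \(x_j\mapsto\E\{\tau(X)\mid X\in C,X_j=x_j\}\). For a threshold at relative position \(u\in(0,1)\) on side \(j\), with children \(C_L,C_R\), define
\[
F_{C,j}(u)=u\{\mu(C_L)-\mu(C)\},\qquad
g_{C,j}(u)=\frac{|F_{C,j}(u)|}{\sqrt{u(1-u)}}.
\]
The derivative of \(F_{C,j}\) is the section mean minus \(\mu(C)\). Also \(g_{C,j}(u)^2=u(1-u)\{\mu(C_L)-\mu(C_R)\}^2\). Call \(g\) the population contrast, and call the square root \(\widehat g\) of \eqref{eq:gain} the sample contrast. Set
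\[
G_j(C;\gamma)=\sup_{\gamma\le u\le1-\gamma}g_{C,j}(u),\qquad G_j(C)=G_j(C;1/2-\rho).
\]

For one tree and an independent test point \(X\), let \(C_0\supset C_1\supset\cdots\) be the path to \(X\), ending at the leaf \(C_*\). Let \(S_t\) be the candidate set at \(C_t\), continued with fresh draws beyond the leaf. The \(S_t\) are i.i.d.\ and independent of \(X\), the data, and the subsamples.

\begin{lemma}[Sampling error]\label{lem:sample}
There is an event \(\mathcal E_n\), determined by the tree's two samples and with probability tending to one, on which the following hold.
\begin{enumerate}
\item[(a)] Every node has \(|C|\ge k_n/(2s_n)\), and every leaf \(C\) predicts \(\mu(C)\) to within \(Ke_n\).
\item[(b)] Every admissible split has \(\beta-Ke_n\le u\le1-\beta+Ke_n\) and \(|\widehat g-g|\le Ke_n\).
\item[(c)] If \(n_C\ge3k_n\), every \(u\) with \(|u-1/2|\le\rho\) is admissible. If \(n_C\ge k_n/\beta\), every \(u\in[\beta+Ke_n,1-\beta-Ke_n]\) is admissible.
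\item[(d)] Every path has at most \(KH_n\) nodes. There are deterministic integers \(D_n\asymp H_n\) such that every path reaches depth \(D_n\) with \(n_C\ge3k_n/\beta\).
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Bernstein's inequality and a union bound to the \(O(s_n^{2d})\) rectangles with corners on a grid of mesh \(1/s_n\). Any rectangle lies between two grid rectangles whose volumes differ by at most \(2d/s_n\). Thus, with probability tending to one, in both samples and for all rectangles \(C\), the averages of \(\one\{X\in C\}\) and \(\Gamma\one\{X\in C\}\) differ from their expectations by at most
\[
K\bigl\{(|C|\ell/s_n)^{1/2}+\ell/s_n\bigr\}.
\]
A rectangle with \(n_C\ge k_n\) then has \(|C|\ge k_n/(2s_n)\). The errors for it and its subrectangles are at most \(Ke_n|C|\). Applying this to nodes and to children of admissible splits gives (a)--(c). Each split multiplies \(n_C\) by a factor in \([\beta,1-\beta]\), and nodes with \(n_C\ge3k_n\) are split. This gives (d).
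\end{proof}

Let \(V_n=\E\{\tau(X)-\mu(C_*)\}^2\). Averaging over leaves is an orthogonal projection, so \(V_n=\E[\{\tau(X)-\mu(C_*)\}\tau(X)]\). Predictions are bounded. Lemma~\ref{lem:sample}(a) and the Jensen and Cauchy--Schwarz inequalities therefore give
\begin{equation}\label{eq:treeforest}
\cR_n(\tau)\le V_n+o(1),\qquad V_n\le\|\tau\|\,\cR_n(\tau)^{1/2}+o(1).
\end{equation}
For any events \(A_n\), we also have
\begin{equation}\label{eq:shrink}
\one_{A_n}\operatorname{diam}(C_*)\to_p0
\quad\Longrightarrow\quad
\E\bigl[\one_{A_n}\{\tau(X)-\mu(C_*)\}^2\bigr]\to0.
\end{equation}
This is immediate when a continuous function is averaged over the leaves. It extends to \(\tau\) by approximation in \(L^2\), since projections are contractions.

\begin{lemma}[Vanishing contrasts]\label{lem:small}
If \(\cI_n\to\infty\) and \(\gamma\in(\beta,1/2)\), there are deterministic \(t_n\in[D_n/2,D_n)\) such that \(\max_jG_j(C_{t_n};\gamma)\to_p0\).
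\end{lemma}

\begin{proof}
Let \(g_t\) be the population contrast of the split made at \(C_t\). Given the tree, \(\mu(C_t)\) is a martingale whose increments have conditional variances \(g_t^2\). Hence \(\sum_t\E g_t^2\le\|\tau\|^2\). On \(\mathcal E_n\), if \(t<D_n\) and \(j\in S_t\), then \(g_t\ge G_j(C_t;\gamma)-Ke_n\). Since \(S_t\) is independent of \((C_t,\mathcal E_n)\),
\[
\sum_{t<D_n}\sum_j\E\bigl[\one_{\mathcal E_n}\{G_j(C_t;\gamma)-Ke_n\}_+^2\bigr]
\le\frac{d\|\tau\|^2}{\min_j\Prb(j\in S)}=o(D_n).
\]
Choose \(t_n\) to minimize the inner sum over the stated range.
\end{proof}

A dyadic interval of level \(i\) has the form \([a2^{-i},(a+1)2^{-i})\) with \(a\) an integer. The Rademacher function \(r_i\) equals \(1\) on the left half and \(-1\) on the right half of each such interval.

\begin{lemma}[A lower bound on contrasts]\label{lem:haar}
Let side \(j\) of \(C\) have length \(\lambda\). Let \(J\) be a dyadic interval of level \(i\) lying at relative positions in \([1/2-\rho,1/2+\rho]\) on that side. If the product of \(r_i\) and the section mean has average \(a\) over \(J\), then \(G_j(C)\ge|a|2^{-i}/(2\lambda)\).
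\end{lemma}

\begin{proof}
Let \(u_0,u_1,u_2\) be the relative positions of the left end, midpoint, and right end of \(J\). Then \(a2^{-i}=\lambda\{2F_{C,j}(u_1)-F_{C,j}(u_0)-F_{C,j}(u_2)\}\), and \(|F_{C,j}|\le g_{C,j}/2\).
\end{proof}

The next lemma gives functions that a greedy tree bisects at every scale, with any prescribed nonincreasing and summable contrasts. Their primitives belong to the Takagi class of \citet{hata1984}.

\begin{lemma}[Stable bisection]\label{lem:bisect}
Let \(b_0\ge b_1\ge\cdots>0\) have sum at most one, and let \(f=\sum_{i\ge0}(-1)^ib_ir_i\). There are \(\kappa,K>0\), depending only on \(\beta\), with the following property. Let \(J\) be dyadic of level \(i\), with midpoint \(x^*\). Let \(I\subseteq[0,1]\) have endpoints within \(\delta|J|\) of those of \(J\), where \(\delta\le\kappa b_i\). The contrast \(g(x)\) for splitting \(I\) at \(x\), with section mean \(f\), satisfies
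\[
|g(x^*)-b_i|\le K\delta,\qquad g(x)\le g(x^*)-b_i|x-x^*|/|J|
\]
whenever \(x\) has relative position in \([\beta/2,1-\beta/2]\).
\end{lemma}

\begin{proof}
Rescale \(J\) to \([0,1]\), subtract the mean of \(f\) on \(J\), and multiply by \((-1)^i\). The primitive \(P\) of the resulting function, started at zero, is 2-Lipschitz. On \([0,1]\),
\[
P(x)=\sum_{a\ge0}(-1)^ab_{i+a}\operatorname{dist}(x,2^{-a}\mathbb Z).
\]
The terms alternate in sign and do not increase in size. With \(\Phi(x)=\min\{x,1-x\}\), it follows that \(0\le P\le b_i\Phi\). The upper bound is attained at \(0\), \(1/2\), and \(1\).

Write \(I=[y,y']\), and let \(A\) be the affine function agreeing with \(P\) at \(y\) and \(y'\). Its values on \(I\) and its slope are \(O(\delta)\). For small \(\kappa\), the thresholds in question lie in \([\beta/4,1-\beta/4]\), where \(b_i\Phi\ge2|A|\). Hence
\[
g(x)=\frac{|P(x)-A(x)|}{\sqrt{(x-y)(y'-x)}}
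\le\frac{b_i\Phi(x)-A(x)}{\sqrt{(x-y)(y'-x)}},
\]
with equality at \(x=1/2\). The right side differs from \(b_i\{\Phi/(1-\Phi)\}^{1/2}\) by at most \(K\delta\), both in value and in one-sided derivatives. The function \(\{\Phi/(1-\Phi)\}^{1/2}\) is symmetric about \(1/2\) and equals one there. Its derivative on \((0,1/2)\) is \(\{2x^{1/2}(1-x)^{3/2}\}^{-1}>3/2\). Taking \(K\kappa\le1/2\) proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
Constants do not affect splits, so take \(\mu_0=0\). Fix \(\theta\in(0,1/2)\), to be chosen small at the end. Replace each \(w_c\) by a \([0,1]\)-valued function within \(\theta\) in \(L^2\) that is constant on the dyadic squares of some level. Leave \(w_c\) unchanged if \(w_c\equiv1\).

\step{Step 1. Main effects and split counts.}
Call the covariates in \(\cD=\{1,\ldots,d\}\setminus\{3,4\}\) \emph{decoys}. Since \(q\ge3\), every candidate set contains a decoy. Let \(\alpha_2=2\), \(\alpha_1=6\), and \(\alpha_j=18\) for \(j\ge5\). For \(j\in\cD\), put
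\[
b_{j,i}=\theta\,2^{-j-d\alpha_j\lfloor\log_2(i+1)\rfloor},\qquad
f_j=\sum_{i\ge0}(-1)^ib_{j,i}r_i.
\]
Then \(b_{j,i}\asymp(i+1)^{-d\alpha_j}\) and \(\sum_{j,i}b_{j,i}\le2\theta\). Coefficients of different decoys differ by a factor of at least two, because their exponents differ modulo \(d\).

Define a chain of counts \(\nu(t)=(\nu_j(t))_{j\in\cD}\) with \(\nu(0)=0\). At step \(t\), add one to the count of the decoy \(j\in S_t\) with the largest \(b_{j,\nu_j(t)}\). The joint law \(\Prb_c\) of \(X\), the candidate sets, and this chain depends on \(c\) but not on \(n\). Let \(N(L)\) be the value of \(\nu_2\) when \(\nu_1+\nu_2=L\), and set
\[
p_c=\frac{\Prb_c(2\in S)}{\Prb_c(S\cap\{1,2\}\ne\emptyset)}.
\]
The numerator is \(q/(c+d-1)\), and the denominator is nondecreasing in \(c\). Since \(q<d\), \(X_1\) can be offered without \(X_2\). Thus \(1>p_1>p_2>\cdots>0\). I claim that, as \(L\to\infty\),
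\begin{align}
N(L)&=\operatorname{Binomial}(L,p_c)+O_p(L^{1/3})&&\text{uniformly in }c,\label{eq:binomial}\\
\max_{j\in\cD}b_{j,\nu_j(L)}&=O_p(L^{-2d})&&\text{for each }c.\label{eq:decay}
\end{align}

Call a draw eligible if it contains \(1\) or \(2\). This has probability at least \(1/d\). Its preferred decoy is \(2\) if offered, and \(1\) otherwise. Suppose that before step \(T\) a decoy \(j\) is chosen over the preferred decoy \(j'\). Then \(\alpha_j\ge3\alpha_{j'}\) and \(b_{j,\nu_j}\ge b_{j',T}\), so \(\nu_j\le KT^{1/3}\). Each such exception raises \(\nu_j\), so there are at most \(KT^{1/3}\) exceptions. In particular, \(\nu_1+\nu_2\to\infty\) almost surely. With probability tending to one uniformly in \(c\), the first \(T=4dL\) steps contain \(2L\) eligible draws. Then \(\nu_1+\nu_2\) reaches \(L\) after \(L+O(L^{1/3})\) eligible draws. So \(N(L)\) is within \(O(L^{1/3})\) of the number of the first \(L\) eligible draws that contain \(2\). This proves \eqref{eq:binomial}.

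At each step, the decoy with the largest current coefficient is offered with conditional probability at least \(q/M\), and is then chosen. With probability tending to one, some decoy is chosen in this way at least \(qL/(2dM)\) times in the first \(L\) steps. On the last occasion, its coefficient is both the maximum and \(O(L^{-2d})\). The maximum never increases, which proves \eqref{eq:decay}.

\step{Step 2. A term visible only on selected cell shapes.}
For integers \(i,z\ge1\), define
\[
\chi_{i,z}(x)=r_{i-1}(x)\one\{2^ix-\lfloor2^ix\rfloor<4^{-z}\}.
\]
This function is nonzero on a set of measure \(4^{-z}\). Its mean is zero on dyadic intervals of level below \(i\), and \(\pm4^{-z}\) on those of level \(i\). It is constant on those of level at least \(i+2z\).

Make a list of triples \((a_m,R_m,y_m)\), \(m\ge1\), called stages. For each \(c\) with \(w_c\not\equiv1\), include one triple \((c,R,y)\) for each of its dyadic squares \(R\), where \(y\) is the value of \(w_c\) on \(R\). For each \(c\) with \(w_c\equiv1\), include \((c,[0,1]^2,1)\) infinitely often.

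At stage \(m\), we choose a large number \(L_m=2^{z_m}\) and a nonempty integer interval \(\cW_m\) whose points are within \(L_m^{2/3}\) of \(p_{a_m}L_m\). Given these choices, define
\begin{align*}
\mathcal L_m&=\{L_m+4z_mr\mid r=0,\ldots,z_m-1\},\\
\Lambda_m&=\{(i_1,i_2)\mid i_2\in\cW_m,\ i_1+i_2\in\mathcal L_m\},\\
v_m(x)&=L_m^{-2}\,\one_{R_m}(x_1,x_2)\sum_{(i_1,i_2)\in\Lambda_m}\chi_{i_1,z_m}(x_1)\chi_{i_2,z_m}(x_2).
\end{align*}
Under \(\Prb_c\), call stage \(m\) \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] \(\chi_{i_1,z_m}(X_1)=\chi_{i_2,z_m}(X_2)=0\) for all \((i_1,i_2)\in\Lambda_m\).
\item[(R2)] If \(c\ne a_m\), then \(N(L_m)\) is farther than \(4z_m^2\) from \(\cW_m\). If \(c=a_m\), it is farther than \(4z_m^2\) from both endpoints of \(\cW_m\).
\item[(R3)] If \(c=a_m\), then \(\max_jb_{j,\nu_j(L_m)}\le L_m^{-6}/2\), and \(X_3\) is offered at some step with \(\nu_1+\nu_2\in\mathcal L_m\).
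\end{enumerate}
Choose \(L_1<L_2<\cdots\) and the intervals recursively so that \(L_m\ge2^m/\theta\), \(|\Lambda_m|\le L_m\), and
\begin{equation}\label{eq:stage}
\bigl|\Prb_{a_m}\{N(L_m)\in\cW_m\}-y_m\bigr|\le\theta2^{-m},\qquad
\sup_c\Prb_c(\text{stage \(m\) is not regular})\le\theta2^{-m}.
\end{equation}
Require also that each level appearing in \(\Lambda_m\) exceed the level of \(R_m\), and exceed each level appearing in \(\Lambda_{m-1}\) by at least \(2z_{m-1}\).

These requirements can be met once \(L_m\) is large. Indeed, \(|\Lambda_m|=O(z_mL_m^{2/3})\), and its levels diverge because \(0<p_{a_m}<1\). Condition (R1) fails with probability at most \(2|\Lambda_m|L_m^{-2}\). By \eqref{eq:binomial}, \(N(L)\) has a nondegenerate normal limit on the scale \(\sqrt L\) under \(\Prb_{a_m}\). This supplies an interval satisfying the first part of \eqref{eq:stage}, and controls (R2) for \(c=a_m\). For \(c\ne a_m\), use \eqref{eq:binomial}, Chebyshev's inequality, and \(\inf_{c\ne a_m}|p_c-p_{a_m}|>0\). The first part of (R3) follows from \eqref{eq:decay}, as \(2d>6\). The second fails with probability at most \(\{1-q/(a_m+d-1)\}^{z_m}\).

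Set \(v=\sum_mv_m\), so that \(\|v\|_\infty\le\theta\). Let \(\Delta_t\) be the dyadic rectangle containing \(X\) with level \(\nu_j(t)\) in each decoy \(j\) and full sides in coordinates \(3\) and \(4\). Call the path \emph{closed} if \(\E_{\Delta_t}v=0\) for all \(t\). Call it \emph{open} if there is a step \(t\) with
\begin{equation}\label{eq:open}
3\in S_t,\qquad|\E_{\Delta_t}v|\ge2\max_{j\in\cD}b_{j,\nu_j(t)}.
\end{equation}
Say that stage \(m\) is \emph{hit} if \(c=a_m\), \((X_1,X_2)\in R_m\), and \(N(L_m)\in\cW_m\).

Suppose stage \(m\) is regular. By (R1) and the properties of \(\chi\), its term \((i_1,i_2)\) can have nonzero mean on \(\Delta_t\) only if
\begin{equation}\label{eq:visible}
(X_1,X_2)\in R_m,\qquad0\le\nu_1(t)-i_1<2z_m,\qquad0\le\nu_2(t)-i_2<2z_m.
\end{equation}
These inequalities give \(0\le\nu_1(t)+\nu_2(t)-L_m<4z_m^2\), and hence \(|N(L_m)-i_2|\le4z_m^2\). By (R2), the stage is then hit. So a regular stage that is not hit has \(\E_{\Delta_t}v_m=0\) for every \(t\).

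Suppose stage \(m\) is regular and hit, and take the step \(t\ge L_m\) supplied by (R3). By (R2), \((\nu_1(t),\nu_2(t))\in\Lambda_m\). The elements of \(\mathcal L_m\) are \(4z_m\) apart, so no other term satisfies \eqref{eq:visible}. Hence \(\E_{\Delta_t}v_m=\pm L_m^{-6}\). Later stages have mean zero on \(\Delta_t\). The sum of the earlier stages is constant on \(\Delta_t\) and is an integer multiple of \(L_m^{-2}\). Thus \(|\E_{\Delta_t}v|\ge L_m^{-6}\), and the path is open by (R3).

Two conclusions follow from \eqref{eq:stage}. If \(w_c\equiv1\), the path is open almost surely, since infinitely many stages have \((a_m,R_m,y_m)=(c,[0,1]^2,1)\). Otherwise, let \(Z\) indicate that the unique stage with \(a_m=c\) and \((X_1,X_2)\in R_m\) is hit. Then
\begin{equation}\label{eq:weight}
|\E(Z\mid X)-w_c(X)|\le\theta.
\end{equation}
Outside an event of probability at most \(\theta\), the path is open when \(Z=1\) and closed when \(Z=0\).

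\step{Step 3. The CATE.}
Put \(\tau_0=h+\sum_{j\in\cD}f_j(x_j)+\psi_3v\). Choose levels \(1\le\iota_1<\iota_2<\cdots\) and functions \(\tau_0^{(m)}\), constant on dyadic cubes of level \(\iota_m\), with \(\|\tau_0-\tau_0^{(m)}\|_{L^1}\le8^{-m}\). With \(\phi=\sum_{m\ge1}2^{-m}r_{\iota_m}\), define
\[
\tau=\tau_0+\theta\Bigl\{\psi_3\phi(x_4)+\psi_4\phi(x_3)+\psi_3\psi_4\sum_{j\in\cD}\phi(x_j)\Bigr\}.
\]
Then \(\|\tau-h\|_\infty\le(d+3)\theta\). The construction involves only \(d\), \(q\), \(h\), \((w_c)\), and \(\theta\).

The term in braces is a pure interaction. On a rectangle \(C\) with full sides in coordinates \(3\) and \(4\), the section means are therefore, up to constants,
\begin{equation}\label{eq:sections}
f_j\quad(j\in\cD),\qquad(\E_Cv)\psi_3\quad(j=3),\qquad0\quad(j=4).
\end{equation}

\step{Step 4. The sample tree follows the chain.}
Fix \(c\). On \(\mathcal E_n\), paths have at most \(K_0\ell\) nodes for some constant \(K_0\). Let \(\underline b_n\) be the least \(b_{j,i}\) with \(i\le K_0\ell\), so that \(\underline b_n\ge\ell^{-18d}/K\). With \(K\) from Lemma~\ref{lem:sample}(b), put \(\zeta_n=2Ke_n/\underline b_n\) and \(\delta_n=2\ell^2\zeta_n\). Then \(e_n+\delta_n=o(\underline b_n)\). Work on \(\mathcal E_n\) and on the event
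\begin{equation}\label{eq:generic}
\operatorname{dist}(X_j,2^{-i}\mathbb Z)\ge\ell^{-2}2^{-i}
\qquad\text{for all }j\in\cD,\ i\le K_0\ell,
\end{equation}
which fails with probability \(O(1/\ell)\).

Consider the nodes \(C_t\) with \(n_{C_t}\ge3k_n\) and no earlier split on \(X_3\) or \(X_4\). I show by induction that each endpoint of \(C_t\) is close to the corresponding endpoint \(y\) of \(\Delta_t\). The two agree if \(y\in\{0,1\}\). They differ by at most \(\zeta_n2^{-i}\) if \(y\) is the midpoint of a dyadic interval of level \(i\).

This holds at the root. Suppose it holds at \(C_t\), and let \(y\) be such a midpoint on side \(j\). By \eqref{eq:generic},
\[
2^{-\nu_j(t)}\ge|X_j-y|\ge\ell^{-2}2^{-i-1}.
\]
So every endpoint error is at most \(\delta_n\) times the side length of \(\Delta_t\). In particular, \(|\E_{C_t}v-\E_{\Delta_t}v|\le K\delta_n\), and the midpoints of \(\Delta_t\) are admissible thresholds. By \eqref{eq:sections} and Lemmas~\ref{lem:sample} and~\ref{lem:bisect}, the largest sample contrasts are
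\begin{equation}\label{eq:contest}
b_{j,\nu_j(t)}\quad(j\in\cD),\qquad|\E_{\Delta_t}v|\quad(j=3),\qquad0\quad(j=4),
\end{equation}
each up to \(o(\underline b_n)\), uniformly in \(t\). A decoy is always offered, so \(X_4\) cannot win. If a decoy \(j\) wins, it is the one chosen by the chain, because competing coefficients differ by a factor of at least two. Its threshold has population contrast at least that of the dyadic midpoint minus \(2Ke_n\). By Lemma~\ref{lem:bisect}, it lies within \(\zeta_n2^{-\nu_j(t)}\) of that midpoint. By \eqref{eq:generic}, \(X_j\) is on the same side of both. This completes the induction.

On a closed path, \eqref{eq:contest} shows that a decoy wins whenever \(n_{C_t}\ge3k_n\). A smaller node can have only children with fewer than \(2k_n\) observations, and these are leaves. At most one split on the path therefore uses \(X_3\) or \(X_4\), so \(\E_{C_*}h=0\). Outside an event of probability \(o(1)\),
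\begin{equation}\label{eq:closedleaf}
|\mu(C_*)|\le(d+3)\theta\qquad\text{on closed paths}.
\end{equation}

\step{Step 5. Open paths recover the CATE.}
Let \(C=C_{t_n}\), with \(t_n\) from Lemma~\ref{lem:small} for \(\gamma=1/2-\rho\). Thus \(G_j(C)\to_p0\) for all \(j\).

Fix \(T\), and suppose \eqref{eq:open} holds at some step \(t\le T\). On the events of Step 4, \eqref{eq:contest} shows that the path splits on \(X_3\) by depth \(T\). At the first node \(C'\) where it does, \(X_3\) beats a decoy, so \(|\E_{C'}v|\ge\min_jb_{j,T}-o(1)\). The population contrast for \(X_3\) there is
\[
|\E_{C'}v|\,\bigl(\min\{u,1-u\}/\max\{u,1-u\}\bigr)^{1/2}.
\]
The threshold is therefore \(1/2+o(1)\), and \(\psi_3\) has mean \(\pm1+o(1)\) in both children. Given the tree, \(|\E_{C_t}\psi_3|\) is a submartingale bounded by one, so it remains \(1-o_p(1)\) at depth \(t_n\). Letting \(T\to\infty\) gives
\begin{equation}\label{eq:pure}
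\one\{\text{open}\}\,(1-|\E_C\psi_3|)\to_p0.
\end{equation}

Set \(\kappa_4=\E_C\psi_3\), \(\kappa_3=\E_C\psi_4\), and \(\kappa_j=\kappa_3\kappa_4\) for \(j\in\cD\). Let \(\lambda_j\) be the length of side \(j\) of \(C\). I claim that, for each \(j\) and \(\lambda>0\),
\begin{equation}\label{eq:force}
\Prb(\lambda_j\ge\lambda,\ |\kappa_j|\ge1/2)\to0.
\end{equation}
Take \(m\) with \(2^{-\iota_m}\le\rho\lambda/2\) and \(2^{-m}\le\rho\theta/4\). When \(\lambda_j\ge\lambda\), the intervals \(J\) of level \(\iota_m\) allowed in Lemma~\ref{lem:haar} cover at least a fraction \(\rho\) of side \(j\). On each, the product of \(r_{\iota_m}\) and the section mean has average \(\theta2^{-m}\kappa_j\) plus a contribution from \(\tau_0-\tau_0^{(m)}\). For some \(J\), that contribution is at most \(\rho^{-1}\E_C|\tau_0-\tau_0^{(m)}|\) in absolute value. The nodes at depth \(t_n\) partition the cube, so Markov's inequality gives \(\E_C|\tau_0-\tau_0^{(m)}|\le4^{-m}\) outside an event of probability \(2^{-m}+o(1)\). When this bound holds and \(|\kappa_j|\ge1/2\), Lemma~\ref{lem:haar} gives \(G_j(C)\ge\theta2^{-m-\iota_m}/8\). Since \(G_j(C)\to_p0\), the probability in \eqref{eq:force} has upper limit at most \(2^{-m}\). Letting \(m\to\infty\) proves the claim.

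On open paths, \eqref{eq:pure} and \eqref{eq:force} give \(\lambda_4\to_p0\). Side \(4\) then excludes \(1/2\) outside an event of vanishing probability, so \(|\kappa_3|=1\). Applying \eqref{eq:force} to the other coordinates gives \(\one\{\text{open}\}\operatorname{diam}(C)\to_p0\). By \eqref{eq:shrink},
\begin{equation}\label{eq:openleaf}
\E\bigl[\one\{\text{open}\}\{\tau(X)-\mu(C_*)\}^2\bigr]\to0.
\end{equation}

\step{Step 6. Averaging the trees.}
If \(w_c\equiv1\), the path is open almost surely. Equations~\eqref{eq:openleaf} and \eqref{eq:treeforest} then give \eqref{eq:exact}, which implies \eqref{eq:prescribed} for small \(\theta\). Otherwise, Step 2, \eqref{eq:closedleaf}, and \eqref{eq:openleaf} give
\[
\limsup_n\E\{\mu(C_*)-Zh(X)\}^2\le K_1\theta,
\]
where \(K_1\) depends only on \(d\) and \(\|h\|_\infty\). Given \(X\), the indicators \(Z\) of the \(B_n\) trees are i.i.d. By \eqref{eq:weight}, their average has mean squared distance at most \(\theta^2+1/B_n\) from \(w_c(X)\). Lemma~\ref{lem:sample}(a), Jensen's inequality, and the initial approximation of \(w_c\) now bound the left side of \eqref{eq:prescribed} by \(K_2\theta\). The constant \(K_2\) depends only on \(d\) and \(\|h\|_\infty\), so a sufficiently small \(\theta\) proves the theorem.
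\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rules}]
For (i), take a small \(\delta>0\). Apply Theorem~\ref{thm:limits} with \(h=(1-2\delta)\psi_3\psi_4\), \(\mu_0=\delta\), \(w_c\equiv\one\{c\in\mathcal A\}\), and tolerance \(\delta^3\). Then \(1-4\delta\le|\tau|\le1\), and \(\tau<0\) on half the population. Regret is at most \(\|\widehat T_{c,n}-\tau\|\), which settles \(c\in\mathcal A\). For \(c\notin\mathcal A\), we have \(\limsup\E\|\widehat T_{c,n}-\delta\|^2\le\delta^3\). The risk therefore has lower limit at least \((1-4\delta)^2\). Also \(\Prb\{\widehat T_{c,n}(X)\le0\}\le\delta+o(1)\), so expected regret has lower limit at least \((1-4\delta)(1/2-\delta)\).

For (ii), let \(N=\lceil2/\varepsilon\rceil\le3/\varepsilon\). Apply the theorem with
\[
h=\one\{\lfloor Nx_3\rfloor=\lfloor Nx_4\rfloor\}-\frac1N,\qquad
\mu_0=\frac1{2N},\qquad w_c=1-\pi_c,
\]
and tolerance \(\varepsilon/(32N^2)\), setting \(h=0\) where \(x_3=1\) or \(x_4=1\). Then \(\|\tau\|_\infty\le1\). Outside a set of mass \(1/N\le\varepsilon/2\), we have \(\mu_0+w_ch=(2\pi_c-1)/(2N)\). By Markov's inequality, \(\widehat T_{c,n}(X)\) differs from \(\mu_0+w_ch\) by more than \(1/(4N)\) with probability at most \(\varepsilon/2+o(1)\). Finally, \(1/(4N)\ge\varepsilon/12\).
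\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Let \(\|\tau\|_\infty\le1\). Then \(V_n\le1\), so \(\cR^*\le1\) by \eqref{eq:treeforest}.

\step{Upper bounds.}
On \(\mathcal E_n\), each split multiplies one side length by at most \(1-\beta/2\). If \(\cI_n^{(1)}\to\infty\), the number of steps \(t<D_n\) with \(S_t=\{j\}\) diverges in probability for each \(j\). Hence \(\operatorname{diam}(C_*)\to_p0\), and \(\cR^*=0\) by \eqref{eq:shrink} and \eqref{eq:treeforest}.

Suppose instead that \(\min\{\cI_n,\cI_n^{(2)}\}\to\infty\). Fix \(\gamma\in(\beta,1/2)\), and let \(C=C_{t_n}\) be as in Lemma~\ref{lem:small}. Each pair of coordinates receives a diverging number of splits before depth \(D_n/2\). The second-longest side of \(C\) therefore tends to zero in probability. Let \(j\) index the longest side, and write \(F=F_{C,j}\) and \(\mu=\mu(C)\). Then \(\sup_{[\gamma,1-\gamma]}|F|\to_p0\). Let \(C^\circ\) be the part of \(C\) at relative positions \([\gamma,1-\gamma]\) on side \(j\).

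Take a Lipschitz function \(\varphi\) with \(|\varphi|\le1\) and \(\|\tau-\varphi\|_{L^1}\le\theta\). Let \(\varphi_C(u)\) be its value at relative position \(u\) on the central line of \(C\) in direction \(j\). On \(C\), it differs from \(\varphi\) by \(o_p(1)\) uniformly. Hence
\[
\E_C\{(\tau-\mu)^2\one_{C^\circ}\}
\le2\E_C|\tau-\varphi|+\int_\gamma^{1-\gamma}\{\varphi_C(u)-\mu\}\,dF(u)+o_p(1).
\]
The first term on the right has expectation at most \(2\theta\). Integration by parts bounds the integral by \(\{4+\operatorname{Lip}(\varphi)\}\sup_{[\gamma,1-\gamma]}|F|=o_p(1)\). On the rest of \(C\), the inequality \((\tau-\mu)^2\le1-2\mu(\tau-\mu)\) gives
\[
\E_C\{(\tau-\mu)^2\one_{C\setminus C^\circ}\}
\le2\gamma+2|F(\gamma)-F(1-\gamma)|=2\gamma+o_p(1).
\]
All remainders are bounded, and further splits cannot increase the mean squared approximation error. Thus \(\limsup V_n\le2\gamma+2\theta\). Letting \(\theta\downarrow0\) and \(\gamma\downarrow\beta\) gives \(\cR^*\le2\beta\).

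\step{Lower bounds.}
If \(\liminf\cI_n=0\), then \(H_n\Prb(j\in S)\to0\) along a subsequence for some fixed \(j\). Along it, \(X_j\) is never offered on the path, with probability tending to one. For \(\tau=\psi_j\), this gives \(\mu(C_*)=0\). Hence \(\E\|\widehat T_n\|^2\to0\) along the subsequence, and \(\cR^*=1\).

For the other cases, fix \(\theta\in(0,\beta/2)\) and a proper subset \(A\) of the covariates, of size one or two. If \(A=\{j,j'\}\), let \(h=\psi_j\psi_{j'}\), so that \(\|h\|^2=1\). If \(A=\{j\}\), let \(h(x_j)\) take values \(\pm1\) on \([0,\beta-\theta]\) and \([1-\beta+\theta,1]\), integrate to zero on each, and vanish elsewhere. Then \(\|h\|^2=2(\beta-\theta)\). In both cases, \(h\) has mean zero on any node with full sides in \(A\). On \(\mathcal E_n\), it also has mean zero on both children of any admissible split of that node. Put
\[
\tau=(1-\theta)h+\frac{\theta}{2d}\sum_{a\notin A}\sum_{i\ge0}\frac{r_i(x_a)}{(i+1)^2}.
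\]
The second term is bounded by \(\theta\), so \(\|\tau\|_\infty\le1\).

Work on \(\mathcal E_n\), and consider a node with full sides in \(A\) and \(n_C\ge3k_n\). Covariates in \(A\) have sample contrasts at most \(Ke_n\). For \(a\notin A\), the side length is \(\lambda\ge|C|\ge k_n/(2s_n)\). Choose \(i\) with \(\rho\lambda/2<2^{-i}\le\rho\lambda\), so that \(i\le K\ell\). Lemma~\ref{lem:haar} gives \(G_a(C)\ge\ell^{-2}/K\), which dominates \(e_n\). The node is therefore split outside \(A\) unless its candidate set is contained in \(A\). As before, at most one split on a path occurs at a node with \(n_C<3k_n\). So if no \(S_t\) with \(t<KH_n\) is contained in \(A\), then \(\E_{C_*}h=0\) and \(|\mu(C_*)|\le\theta\). This event is independent of \(X\) and has probability \(\{1-\Prb(S\subseteq A)\}^{\lceil KH_n\rceil}\).

Suppose \(\liminf\cI_n^{(r)}=0\), which requires \(r<d\). For some fixed \(A\) of size \(r\), the preceding probability tends to one along a subsequence. Hence
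\[
\limsup_n\cR_n(\tau)^{1/2}\ge(1-\theta)\|h\|-2\theta.
\]
Letting \(\theta\downarrow0\) gives \(\cR^*\ge2\beta\) for \(r=1\) and \(\cR^*\ge1\) for \(r=2\). This completes (ii) and (iii).

Finally, suppose \(\cI_n^{(1)}\) does not diverge. For some \(A=\{j\}\), the same probability exceeds a constant \(p_0>0\) along a subsequence. There \(V_n\ge2p_0(\beta-\theta)(1-3\theta)^2-o(1)\). The second inequality in \eqref{eq:treeforest} gives \(\cR^*>0\), which completes (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:boundary}]
In (i), the law of \(S\) is fixed and \(\cI_n\to\infty\). Moreover, \(\Prb(S\subseteq A)>0\) exactly when \(q\le\sum_{j\in A}c_j\). Each index \(\cI_n^{(r)}\) therefore either diverges or equals zero, and Theorem~\ref{thm:risk} gives the three values.

In (ii), the minima are attained by covariates with one column. Since \(\Prb(Q=1)=e^{-\xi}(1+\xi)\) and \(\Prb(Q=2)=e^{-\xi}\xi^2/2\),
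\[
\cI_n^{(1)}=H_n\frac{e^{-\xi}(1+\xi)}{M},\qquad
\cI_n^{(2)}=2\cI_n^{(1)}+H_n\frac{e^{-\xi}\xi^2}{M(M-1)},
\]
where \(M=c_n+d-1\). For fixed \(\xi\), \(\cI_n^{(1)}\asymp H_n/c_n\). For the default, both indices have logarithm \(\log H_n-\{1+o(1)\}\sqrt{c_n}\). Parts (i) and (iii) of Theorem~\ref{thm:risk} give the result.
\end{proof}

\end{document}
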